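# An Additive Approximation Algorithm with Nearly Optimal Error for Partitioning Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangle $R$ of area $A$ is to be cut into $n$ rectangles of prescribed areas with the least total perimeter. The best published approximation factor is $1.203$, due to Mohammadi and Behroozi. We give a deterministic polynomial-time algorithm with an additive guarantee: its total perimeter is at most $\mathrm{OPT}+O(\sqrt{A_{\max}}\,\log^6 n)$, where $A_{\max}$ is the largest prescribed area. This holds for every shape of $R$ and every list of areas. The approximation factor is $1+O(\alpha\log^6(2/\alpha))$, where $\alpha=A_{\max}/A$. Both bounds are nearly best possible: for every $\delta>0$, it is NP-hard to achieve error $\sqrt{A_{\max}}\,n^{-\delta}$ or factor $1+\alpha^{1+\delta}$. For containers of bounded aspect ratio we also give an $O(n\log n)$ algorithm with factor $1+O(\alpha\log(2/\alpha))$.

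**Index Terms.** Space Partitioning; Soft Rectangle Packing; Additive Approximation; Linear Programming; Convex Order

## 1 Introduction

Cutting a rectangle into rectangles of prescribed areas is a basic step in drawing treemaps [1], allocating land [2], and distributing a matrix product over processors of unequal speeds [3]. In each setting one wants the parts to be close to squares, and their total perimeter measures how well this is achieved. The problem is a relative of bin packing and strip packing. It differs from them in that the shapes are free and no space may be left empty.

We are given a rectangle $R$ of width $W$ and height $H\le W$, and positive areas $A_1,\dots,A_n$ with sum $A=WH$. All data are rational. We seek a partition of $R$ into axis-parallel rectangles with these areas, called *pieces*. As in [4], the perimeter $\mathrm{Perim}$ of a rectangle means its width plus its height. The least total perimeter is denoted by $\mathrm{OPT}$. Put
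$$
s_i=\sqrt{A_i},\qquad \sigma=\min\{H,\sqrt{A_{\max}}\},\qquad \alpha=\frac{A_{\max}}{A},\qquad N=2+\sum_i\min\{1,s_i/\sigma\}.
$$
Then $1/\alpha\le N-2\le n$. The *excess* of a partition is its total perimeter minus $2\sum_i s_i$. It is never negative.

Beaumont et al. [3] showed that the problem is NP-hard. The constant-factor guarantees obtained since then allow an error proportional to the perimeter of all the pieces together. We show that the error can be reduced to the perimeter of polylogarithmically many squares of side $\sigma$:
$$
\text{total perimeter}\ \le\ \mathrm{OPT}+O(\sigma\log^6N)\qquad\text{(Theorem 12).}
$$
For example, if the areas are within a constant factor of one another, the approximation factor is $1+O(n^{-1}\log^6 n)$. Under the Exponential Time Hypothesis (ETH), $\sigma$ is the right order of the error up to a polylogarithmic factor (Theorem 13).

The bound does not lower the constant $1.203$ on instances dominated by a few pieces. Returning the better of our partition and that of [4] gives the factor $\min\{1.203,\ 1+O(\alpha\log^6(2/\alpha))\}$.

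## 2 Algorithm

For a square container, Beaumont et al. [5] obtained the factor $7/4$ by arranging the sorted pieces in columns. The best column arrangement can be found in $O(n\log n)$ time [2]. Nagamochi and Abe [6] reached $1.25$ for all containers by recursive bisection, and Fügenschuh et al. [7] obtained $2/\sqrt3$ for slowly decreasing areas. The closest work to ours is the $1.203$-approximation of Mohammadi and Behroozi [4], which chooses its bisections by repeatedly merging the two smallest areas.

These analyses compare most pieces with squares. That comparison cannot give our result: equal pieces with $s_i=H/\sqrt2$ force an excess of order $W$ in a long container. We compare with a linear program instead.

The program is a variant of the fractional relaxation of strip packing used by Kenyon and Rémila [8]. As in the bin packing algorithm of Karmarkar and Karp [9], we group the sizes, fix part of a basic solution, and repeat on the remainder. Two further steps keep the loss small. We group the sizes so that first-order errors cancel, using the shadow measures of Beiglböck and Juillet [10]. We then turn fractional rows into exact partitions by a divide and conquer procedure. Second-order rounding estimates were used for load balancing by Chen, Tao and Verschae [11].

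> **Algorithm 1: AdditivePartition**
>
> 1. Cut off each piece with $s_i>2H$ as a column of height $H$.
> 2. Set aside the pieces with $s_i<\sigma/N^2$. Let $I$ be the set of the other unplaced pieces.
> 3. While the area of $I$ exceeds $C_2H^2\log^5N$, perform a *round* (Lemma 11):
>    - Solve the relaxation for $I$ and select a batch.
>    - Group the batch into classes and solve the relaxation for the class means.
>    - Form blocks of whole pieces from this solution.
>    - Partition the blocks recursively, cut them off, and delete their pieces from $I$.
> 4. Apply Algorithm 2 to the remaining rectangle and all unplaced pieces.

Here $C_0,C_1,C_2$ denote sufficiently large absolute constants, chosen in this order.

### 2.1 Improving the Running Time for Square-Like Containers

The last step of Algorithm 1 needs no linear programming, and it suffices by itself when $R$ has bounded aspect ratio. Let $s$ be an upper bound on the $s_i$. In a rectangle with sides $w\ge h$, a *band* is a strip of length $h$ in which pieces are placed one after another.

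> **Algorithm 2: Bands**
>
> Repeat the following pass on the remaining rectangle, with sides $w\ge h$, until no piece is left.
>
> 1. If $w\le s/n$, put all pieces in one band and stop.
> 2. Let $b=\min\{s,h/8\}$. Cut off each piece with $s_i>b$ as a band of its own.
> 3. In each range $(b2^{-t-1},b2^{-t}]$, $t\ge0$, scan the $s_i$ in decreasing order. Close a band whenever its $s_i$ sum to at least $h$.
> 4. Call a closed band *even* if its extreme $s_i$ have ratio at most $1+28b2^{-t/2}/w$. Cut off even bands until this pass has removed thickness at least $w/4$.

**Lemma 1.** *On a rectangle with sides $W'\ge H'$, Algorithm 2 takes $O(n\log n)$ arithmetic operations and has excess*
$$O\!\left(s\log\Big(2+\frac{W'H'}{s^2}\Big)+\frac{sW'}{\max\{H',s\}}\right).$$

*Proof.* A band has thickness $\sum s_i^2/h$ and excess
$$\frac1h\Big(\big(h-\textstyle\sum s_i\big)^2+\sum_{i<j}(s_i-s_j)^2\Big).$$
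For a single piece with $s_i>h/8$, this is at most $49$ times the thickness. Consider a closed band with extreme values $s_{\min}$ and $s_{\max}=(1+u)s_{\min}$. Its thickness lies in $[s_{\min},2s_{\max}]$, and its excess is at most $s_{\min}^2/h+4hu^2$.

Within one range the numbers $u$ sum to at most $1$. The closed bands that are not even therefore have total thickness at most
$$\sum_{t\ge0}\frac{w2^{t/2}}{28b}\cdot2b2^{-t}\le \frac w4 .$$
The unclosed bands have total thickness at most $2b\le w/4$, so step 4 succeeds. The even bands have total excess $O(bw/h+bh/w)=O(bw/h)$.

While $h\ge8s$, step 2 removes nothing and a pass removes between a quarter and a half of the area. The new aspect ratio is at most $\max\{2,3w/(4h)\}$. There are $O(\log(2+W'H'/s^2))$ such passes, and their total excess is within the stated bound.

Once $h<8s$, a pass has excess $O(w)$ and multiplies $w+h$ by at most $7/8$. At the first such pass, $w\le\min\{W',16sW'/H'\}$. These passes are thus also within the bound, and step 1 adds $O(s)$.

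After the first pass both sides are at most $ns$. Hence there are $O(\log n)$ passes, each taking linear time after an initial sort. Using square roots with relative error $1/n$ changes the sum in a closed band by $O(s_{\min})$ and changes $u$ by $O(1/n)$. This affects only the constants. ∎

Since $\mathrm{OPT}\ge 2A/\sqrt{A_{\max}}$, Algorithm 2 has factor $1+O(\alpha\log(2/\alpha))$ when $W/H$ is bounded.

### 2.2 Analysis of AdditivePartition

From now on we replace $N$ by an integer upper estimate, within a constant factor, that exceeds a large absolute constant. Write $\lambda=\log_2N$.

Call a piece *large* if $s_i>2H$, *tiny* if $s_i<\sigma/N^2$, and *ordinary* otherwise. The pieces that are not large satisfy $s_i\le2\sigma$ and $\sum s_i\le2N\sigma$, so their area is at most $4N\sigma^2$. The tiny pieces have area at most $2\sigma^2/N$, and there are at most $2N^3$ ordinary pieces. Also $H\le\sqrt N\sigma$.

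Choose $\gamma\in[\sigma/(2N^4),\sigma/N^4]$ with $H/\gamma$ an integer. The *size* $x_i$ of an ordinary piece is $s_i$ rounded up to a multiple of $\gamma$. Its *mass* is $A_i/x_i$. A set $I$ of ordinary pieces is represented by the measure
$$\mu_I=\sum_{i\in I}(A_i/x_i)\,\delta_{x_i}.$$
Area is then the first moment, and mean size is area divided by mass.

Cover the sizes by $O(\lambda)$ consecutive intervals $(a,a']$, called *scales*, with endpoints in $\gamma\mathbb Z$ and $1.0005\le a'/a\le1.001$. Let $\hat x$ be the upper end of the scale containing $x$.

#### 2.2.1 Critical Characteristics

A *stack* $S$ is a finite list of *rows* $(x_j,\theta_j)$ of positive numbers with $\sum_j\theta_jx_j=H$. Row $j$ has size $x_j$, *stretch* $\theta_j$ and height $\theta_jx_j$. Put
$$e(S)=\sum_j(\theta_j-1)^2,\qquad q(S)=\sum_j\hat x_j^2 .$$
Used with length $\ell$, the stack *consumes* the measure $\ell\sum_j\theta_j\delta_{x_j}$ and has excess $\ell\,e(S)$. A *layout* is a finite family of stacks with lengths, whose consumptions and excesses are added. Let $E(\nu)$ be the infimum of the excess over layouts consuming $\nu$.

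For $x\le2H$, the *pure* stack of size $x$ has $k$ equal rows, where $k$ is the positive integer nearest to $H/x$. Its excess per unit length is at most $1/(4k)\le\min\{1/4,x/H\}$. Thus, for measures on $(0,2H]$,
$$E(\nu)\le H^{-2}\int x^2\,d\nu .\tag{1}$$
A stack with $e(S)>1/4$ can be replaced by pure stacks with the same consumption and total length. So stretches in $[1/2,3/2]$ suffice in the definition of $E$ for these measures.

**Lemma 2.** *Fix polynomially many rational sizes in the scales.*

*(i) Consider a layout with stretches in $[1/4,2]$ that consumes mass $O(N\sigma)$. Its row heights can be made multiples of $\gamma$ without changing its consumption or the values of $q$. Stretches change by $O(N^{-2})$, and the excess grows by $O(\sigma)$.*

*(ii) Consider layouts with such heights, and with stretches and values of $q$ in given intervals. The excess can be minimized in polynomial time subject to $k$ linear constraints on the consumption. The minimizer can be taken to have at most $k$ stacks.*

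*Proof.* (i) Replace each cumulative height $y$ in a stack by $\gamma\lfloor y/\gamma+\zeta\rfloor$, with one uniform $\zeta\in[0,1)$. Divide the length of the stack among the outcomes according to their probabilities. Each row height keeps its mean and changes by less than $\gamma$. The excess per unit length of a row grows by the variance of its stretch, which is $O(N^{-4})$.

(ii) Stacks are paths in an acyclic graph whose nodes record the height and the value of $q$ accumulated so far. There are $N^{O(1)}$ nodes. Excess and consumption are sums over arcs, so the problem is a linear program for a flow, as in [12]. Decompose an optimal flow into paths and take a basic optimal solution over these paths. ∎

The next lemma changes all the sizes in a stack. Its cost depends on the largest change and does not grow with the number of rows changed.

**Lemma 3.** *For each size $x$, let $P(x,\cdot)$ be a finitely supported distribution with mean $x$, lying in the scale of $x$ and within distance $g$ of $x$. Let $S$ have stretches in $[0.4,1.6]$. There is a random stack $S'$, with finitely many values, such that:*

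- *$q(S')=q(S)$, and each stretch changes by at most $0.01$;*
- *the expected consumption per unit length is $\sum_j\theta_jP(x_j,\cdot)$;*
- *$\mathbb E\,e(S')\le e(S)+O(g^2/q(S))$.*

*Proof.* Write $q=q(S)$. Let $J,J'$ be disjoint sets of rows with $\sum_{k\in J'}\hat x_k^2\ge q/4$. We first describe an operation that changes the sizes in $J$ and lets $J'$ absorb the change of height.

For $j\in J$, draw $x_j'$ from $P(x_j,\cdot)$. The variable $\theta_j(x_j'-x_j)$ has mean zero. Its range, meaning maximum minus minimum, is at most $\rho=\min\{4g,0.002\sqrt q\}$. If two variables of range at most $\rho$ are coupled in opposite monotone order, their sum again has range at most $\rho$. By induction we can couple the draws so that $D=\sum_{j\in J}\theta_j(x_j'-x_j)$ satisfies $|D|\le\rho$.

For $k\in J'$, subtract $Dx_k/Z$ from $\theta_k$, where $Z=\sum_{k\in J'}x_k^2\ge q/5$. This restores the height $H$. Each stretch keeps its mean and changes by at most $|D|/\sqrt Z\le0.005$. The expected excess grows by $\mathbb ED^2/Z=O(g^2/q)$.

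Number the rows by decreasing size. If $\hat x_1^2\le q/2$, the odd rows and the even rows each contribute at least $q/4$ to $q$. Apply the operation to the odd rows, and then, conditionally on the outcome, to the even rows.

If $\hat x_1^2>q/2$, first give row $1$ the size $x'$ with probability $P(x_1,x')x'/x_1$, keeping its height. Its expected consumption is $\theta_1P(x_1,\cdot)$, and its expected excess grows by
$$\theta_1^2\sum_{x'}P(x_1,x')\frac{(x'-x_1)^2}{x_1x'}=O(g^2/q).$$
Then apply the operation to all other rows, with $J'=\{1\}$. ∎

**Definition 4.** A *$Q$-stack* is a stack with $Q\le q(S)<2Q$. A *batch* is a measure $\mu$ formed by whole ordinary pieces and at most one fractional piece per scale, together with a layout of $\mu$ by $Q$-stacks with stretches in $[0.48,1.52]$. Let $w$ be the total length of this layout and $\tau$ the largest $\hat x$ on the support of $\mu$. Let $B$ be the power of two with
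$$w\tau/Q\le B^2<4w\tau/Q .$$

Directly from the definition,
$$\tau\le3\sigma,\qquad \tau^2\le2Q,\qquad Q\le3\tau H,\qquad \int x^2d\mu\le4wQ,\qquad B\le N^{O(1)}.\tag{2}$$

Fix a batch with $B\ge\lambda^2$. For $0\le i\le\log_2B$, cut $(0,\tau]$ into $2^i$ equal half-open intervals. Their intersections with the scales are the *cells of level $i$*. For a measure $\nu$, write
$$F_\nu(y)=\int(x-y)^+d\nu,\qquad G_\nu(y)=\int(y-x)^+d\nu .$$
A *run* $c$ is a set of consecutive support points of $\mu$. It has endpoints $l_c\le r_c$, diameter $d_c=r_c-l_c$, mass $M_c$ and mean $\bar x_c$.

**Lemma 5.** *The support of $\mu$ can be divided in polynomial time into $O(B\lambda^2)$ runs, called classes, with the following property. For every level $i$, each class $c$ lies in one cell $X$ of that level, and*
$$M_cd_c\le\frac{4^i}{B^2}\min\big\{F_{\mu|X}(r_c+d_c),\ G_{\mu|X}(l_c-d_c)\big\}.\tag{3}$$

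*Proof.* Condition (3) holds for single points and passes to sub-runs. It suffices to divide each level-$i$ cell $X$ into $O(\lambda B/2^i)$ runs satisfying the inequality for $F$. The inequality for $G$ is symmetric, and the common refinement has
$$O\Big(\sum_i(2^i+\lambda)\,\lambda B/2^i\Big)=O(B\lambda^2)$$
runs.

Put $\beta=2^i/(2B)$, $F=F_{\mu|X}$ and $f(y)=\mu(X\cap(y,\infty))$. Make the two largest support points in $X$ singletons. Every other support point has a whole piece to its right. On these points, each of the monotone functions $f$ and $F$ therefore varies by a factor $N^{O(1)}$. Divide the points into $O(\lambda/\beta)$ runs on which both vary by a factor at most $1+\beta$.

From each such run, with endpoints $l$ and $r$, detach $l$ as a singleton. The rest has mass $M\le\beta f(r)$, and its diameter $d$ satisfies
$$d\,f(r)\le F(l)-F(r)\le\beta F(r).$$
Hence $Md\le\beta^2F(r)$ and $F(r+d)\ge F(r)-d\,f(r)\ge F(r)/2$. This gives (3). ∎

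In particular $d_c\le\tau/B$. By (3), the *enlarged interval* $[l_c-d_c,r_c+d_c]$ lies in every cell that contains $c$.

We use the following results on finite measures with finite support. Write $\nu\le_{\rm cx}\nu'$ if $\int\varphi\,d\nu\le\int\varphi\,d\nu'$ for all convex $\varphi$. Write $\nu\le_{\rm E}\nu'$ if this holds for all nonnegative convex $\varphi$.

**Fact 6.**

*(i) (Strassen [13]; see [10, Theorem 2.6].) If $\nu\le_{\rm cx}\nu'$, there is a kernel $P$ with $\nu P=\nu'$ in which each $P(x,\cdot)$ has mean $x$.*

*(ii) ([10, Lemma 4.6].) If $\nu\le_{\rm E}\nu'$, the set of measures $\chi$ with $\nu\le_{\rm cx}\chi\le\nu'$ is nonempty and has a least element for $\le_{\rm cx}$. It is called the shadow, $\mathrm{sh}(\nu;\nu')$.*

*(iii) ([10, Theorem 4.8].) If $\nu_1+\nu_2\le_{\rm E}\nu'$ and $\chi=\mathrm{sh}(\nu_1;\nu')$, then $\nu_2\le_{\rm E}\nu'-\chi$ and $\mathrm{sh}(\nu_1+\nu_2;\nu')=\chi+\mathrm{sh}(\nu_2;\nu'-\chi)$.*

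Say that $\nu=\sum_c\nu_c$ and $\nu'=\sum_c\nu_c'$ *match* if the following holds for each class $c$. The measures $\nu_c$ and $\nu'_c$ are finitely supported in the enlarged interval of $c$, they have the same mean, and they have the same mass, which lies in $[M_c/2,M_c]$.

**Lemma 7.** *There is $\eta=O(\lambda/B^2)$ with the following property. Suppose that $\nu$ and $\nu'$ match, and that a layout by $Q$-stacks with stretches in $[a,b]\subseteq[0.4,1.6]$ consumes part of $\nu$. Then some layout by $Q$-stacks with stretches in $[a-0.01,b+0.01]$ consumes part of $\nu'$. In each scale it consumes $1-\eta$ times as much mass as the first layout, and its excess is larger by at most $O(\lambda^2\tau)$.*

*Proof.* Let $\eta=C\lambda/B^2$ for a large constant $C$, and put $t_i=\max\{0,1-4^i\eta\}$. Thus $t_0=1-\eta$ and $t_{\log_2B}=0$. We first show that every level-$i$ cell $X$ satisfies
$$t_i\,\nu|_X\le_{\rm E}\nu'|_X .\tag{4}$$

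Assume $t_i>0$, fix $y$, and write $F=F_{\mu|X}(y)$. Call a class $c\subseteq X$ *near* if $l_c-3d_c<y<r_c+d_c$. Near classes are disjoint and have $\gamma\le d_c\le\tau$. There are $O(1)$ of them for each dyadic range of $d_c$, hence $O(\lambda)$ in all. By (3), for large $C$,
$$Z:=\sum_{c\text{ near}}M_cd_c\le\frac{4^i\eta}{24}F\le\frac F{24}.$$
A class with $r_c>y$ that is not near satisfies $l_c-d_c-y\ge(r_c-y)/2$. Its contribution to $F$ is therefore at most four times its contribution to $F_{\nu|X}(y)$. The near classes contribute at most $4Z$ to $F$. It follows that $F\le8F_{\nu|X}(y)$.

The values $F_{\nu_c}(y)$ and $F_{\nu_c'}(y)$ are equal unless $c$ is near, and then they differ by at most $3M_cd_c$. Thus
$$F_{\nu|X}(y)-F_{\nu'|X}(y)\le3Z\le4^i\eta\,F_{\nu|X}(y).$$
The same holds for $G$, and the masses of $\nu|_X$ and $\nu'|_X$ are equal. On a finite set, every nonnegative convex function is a nonnegative combination of the functions $1$, $(x-y)^+$ and $(y-x)^+$. This proves (4).

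We now embed increasing multiples of $\nu$, as in the sunset coupling of [14]. Let $\chi_i=\mathrm{sh}(t_i\nu;\nu')$. By Fact 6, there is a mean-preserving kernel $P_i$ carrying $(t_i-t_{i+1})\nu$ to $\chi_i-\chi_{i+1}$.

We claim that $P_i$ keeps each point in its level-$i$ cell. Let $y$ lie strictly between the parts of the support of $\nu+\nu'$ in two consecutive occupied cells. By (4) and Fact 6(ii), applied in each cell, there is a measure $\chi$ with
$$t_i\nu\le_{\rm cx}\chi\le\nu',\qquad F_\chi(y)=F_{t_i\nu}(y).$$
Minimality of the shadow gives $F_{\chi_i}(y)=F_{t_i\nu}(y)$. The kernels $P_j$ with $j\ge i$ together carry $t_i\nu$ to $\chi_i$. Each must therefore give equality in Jensen's inequality for $(x-y)^+$, so none moves mass across $y$. This proves the claim.

For each $i$, take the given layout with its lengths multiplied by $t_i-t_{i+1}$, and apply Lemma 3 with $P_i$ and $g=\tau2^{-i}$. The union of the resulting layouts consumes part of $\chi_0\le\nu'$ and has the stated mass in each scale. The given layout has length $O(w)$, and $t_i-t_{i+1}\le4^{i+1}\eta$. The excess therefore grows by at most
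$$\sum_iO\Big(4^i\eta\,w\,\frac{\tau^24^{-i}}Q\Big)=O\Big(\frac{\lambda^2w\tau^2}{B^2Q}\Big)=O(\lambda^2\tau).\qquad∎$$

#### 2.2.2 Lower Bound

Let $I_0$ be the set of ordinary pieces. Let $E_{\rm large}=\sum_{i\text{ large}}(s_i-H)^2/H$ be the excess incurred in step 1 of Algorithm 1.

**Lemma 8.** $\ \mathrm{OPT}\ge2\sum_is_i+E_{\rm large}+E(\mu_{I_0})-O(\sigma)$.

*Proof.* Slice an optimal partition along the vertical lines through its corners. For the moment use the sizes $s_i$. A piece of width $w_i$ and height $h_i$ contributes
$$w_i(h_i/s_i-1)^2=w_i+h_i-2s_i$$
to the excess of the resulting layout. This layout therefore has excess $\mathrm{OPT}-2\sum s_i$.

For a large piece, define the pure stack to be one row of height $H$. Its excess per unit length is $(1-H/s_i)^2>1/4$, and every stack containing that piece has at least this excess. So replacing each stack with $e(S)>1/4$ by pure stacks does not increase the excess. The large pieces are then separate from the others and contribute exactly $E_{\rm large}$.

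The other stacks have total length at most $4N\sigma$. Their *cost* $\sum_S\ell_S\sum_j(1+\theta_j^2)$ equals their excess plus twice their mass, and is $O(N\sigma)$.

Next delete the tiny pieces. The stacks in which they occupy height more than $H/N$ have total length at most $2\sigma$. Put the ordinary rows of these stacks into pure stacks. In every other stack, restore the height $H$ by multiplying the remaining stretches by some $f\le1+2/N$, and divide the length by $f$. This preserves the consumption of ordinary pieces and multiplies their cost by at most $f$. The excess grows by $O(\sigma)$.

Finally replace $s_i$ by $x_i$, keeping the row heights. Cost and mass change by factors $1+O(N^{-2})$, so the excess changes by $O(\sigma)$. ∎

In Lemmas 9–11, the excess of a placed ordinary piece is measured as $w_i(h_i/x_i-1)^2$. By the last paragraph, a total excess $e$ measured in this way differs from the true one by $O(\sigma+e/N^2)$.

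#### 2.2.3 Upper Bound

A *list* is a nonempty sequence of ordinary pieces from one scale, sorted by size. Its *spread* is the natural logarithm of the ratio of its extreme sizes. Consider disjoint lists with spreads $u_1,\dots,u_r$, numbered so that their scales have upper ends $\hat x_1\ge\dots\ge\hat x_r$. Put
$$U=\sum_ju_j,\qquad q=\sum_j\hat x_j^2,\qquad q^-=q-\hat x_1^2 .$$
Throughout this subsection, $\hat x_1\le\tau$.

A *block* is such a family together with a rectangle of the same total area. If the rectangle has length $\omega$ and list $j$ has mass $m_j$, the block has *stretches* $\theta_j=m_j/\omega$ and *nominal excess* $\omega\sum_j(\theta_j-1)^2$.

We will use the following identity. If $\omega=\omega'+\omega''$ and $\omega\theta=\omega'\theta'+\omega''\theta''$, then
$$\omega'(\theta'-1)^2+\omega''(\theta''-1)^2=\omega(\theta-1)^2+\frac{\omega}{\omega''}\,\omega'(\theta'-\theta)^2.\tag{5}$$

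**Lemma 9.** *Suppose that a family of lists and numbers $\theta_j\in[1/4,2]$, $h$, $\ell$, $v$ satisfy the following conditions.*

*(a) $\ell\ge C_0\tau$, $\ v\ge\tau U$ and $v\ell\le q$.*

*(b) List $j$ has mass at least $2\theta_j\ell$.*

*(c) $|h-\sum_j\theta_jy_j|\le10v$ whenever each $y_j$ lies between the extreme sizes of list $j$.*

*Then one can find nonempty prefixes of the lists that form a block of height $h$ and length $\omega=\ell+O(\tau)$. Its stretches $\theta'_j$ satisfy*
$$|\theta_j'-\theta_j|=O(\tau/\ell),\qquad\omega\sum_j(\theta_j'-\theta_j)^2=O(v+q^-/\ell).$$
*The implied constants do not depend on $C_0$.*

*Proof.* Let $y_j$ be the mean size of the initial portion of list $j$ of mass $\theta_j\ell$, allowing a fraction of a piece. Define target heights
$$h_j=\theta_jy_j+\Big(h-\sum_k\theta_ky_k\Big)\hat x_j^2/q .$$
They sum to $h$, and
$$h_j/y_j-\theta_j=O(v\hat x_j/q)=O(\tau/\ell).\tag{6}$$
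For large $C_0$ this gives $\hat x_j/5\le h_j\le3\hat x_j$.

We choose the prefix areas $a_j$ in order, writing $\omega_j=(a_1+\dots+a_j)/(h_1+\dots+h_j)$. Take the shortest prefix of list $1$ with area at least $\ell h_1$. Then $\omega_1=\ell+O(\tau)$.

For $j\ge2$ we maintain nested intervals $K_j$ of length $10\hat x_j$ with $\omega_{j-1}\in K_j$, starting with $K_2$ centered at $\omega_1$. Two consecutive prefix areas of list $j$ bracket $\omega_{j-1}h_j$, and both are within $\hat x_j^2$ of it. They exist and are positive by (a), (b) and (6). One choice gives $\omega_j\le\omega_{j-1}$ and the other gives $\omega_j\ge\omega_{j-1}$. In both cases the difference is at most $5\hat x_j$, so one choice has $\omega_j\in K_j$. Take that choice, and take $K_{j+1}\subseteq K_j$ containing $\omega_j$.

The final length $\omega=\omega_r$ lies in every $K_j$. Put $z_j=\hat x_j$ for $j\ge2$ and $z_1=\hat x_2$, with $z_1=0$ if $r=1$. Then
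$$a_j=\omega h_j+O(\hat x_jz_j),\qquad\sum_jz_j^2\le2q^- .\tag{7}$$

Let the chosen prefix have mass $m_j=\theta_j\ell+\Delta_j$. Then $a_j=\theta_j\ell y_j+\Delta_jy_j'$ for some $y_j'$ between the extreme sizes of the list. By (6) and (7), $\Delta_j=O(\tau)$. Hence
$$m_j-a_j/y_j=\Delta_j(1-y_j'/y_j)=O(\tau u_j).$$
Dividing by $\omega$ and using (6) and (7) again,
$$\theta_j'-\theta_j=O\Big(\frac{\tau u_j}\ell+\frac{z_j}\ell+\frac{v\hat x_j}q\Big).$$
This is $O(\tau/\ell)$. Squaring, summing and multiplying by $\omega$ gives $O(\tau^2U/\ell+q^-/\ell+\ell v^2/q)$, which is $O(v+q^-/\ell)$ by (a). ∎

**Lemma 10.** *Suppose that a block has stretches in $[0.4,1.6]$ and satisfies*
$$\tau U\omega\le2q.\tag{8}$$
*Then one can find in polynomial time a guillotine partition of its rectangle into its pieces, with excess at most the nominal excess plus $O(\lambda\tau U)$.*

*Proof.* We divide the block recursively, maintaining (8) and keeping all stretches in $[1/4,2]$. At each node we apply the first of the following cases that holds.

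**Case I ($r=1$ or $\omega<2C_0\tau$).** Lay out each list as one horizontal row of length $\omega$. The stretches of its pieces are within a factor $e^{u_j}$ of one another, and their average weighted by width is $\theta_j$. The excess is therefore the nominal excess plus $O(\omega\sum_ju_j^2)$. The added term is $O(\tau U)$. For $r=1$, this follows from (8) and $q\le\tau^2$.

**Case II ($\tau U\omega\le q^-$).** Separate the odd lists from the even lists by a horizontal cut. Lengths and stretches do not change. Each part has a value of $q$ at least $q^-/2$, so it satisfies (8).

**Case III ($\tau U\omega>q^-$).** Apply Lemma 9 with the height and stretches of the block, $\ell=\omega/2$ and $v=\tau U$. Condition (c) holds because the height equals $\sum_j\theta_jy_j$ when the $y_j$ are the mean sizes of the lists. Separate the prefixes from the rest by a vertical cut.

Both parts have length between $0.4\omega$ and $0.6\omega$, and their stretches differ from the old ones by $O(\tau/\omega)$. Both have the same $q$ as before, so (8) persists. By (5), the total nominal excess grows by $O(\tau U+q^-/\omega)=O(\tau U)$.

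Along a branch of the recursion, the lengths in Case III decrease geometrically and are at least $2C_0\tau$. Each stretch thus changes by $O(1/C_0)$ in total, and stays in $[1/4,2]$.

Case II halves the number of lists, up to rounding, and Case III shortens the block by a constant factor. The depth is therefore $O(\lambda)$. The values of $U$ at two children sum to at most the value at their parent. Summing $O(\tau U)$ over each depth proves the lemma. ∎

#### 2.2.4 Analysis of the Approximation Factor

For a set $I$ of ordinary pieces, let $W_I=\sum_{i\in I}A_i/H$.

**Lemma 11.** *Suppose $W_I>C_2\lambda^5H$. In polynomial time one can find $J\subseteq I$ with $\Omega(W_I/\lambda)\le W_J\le W_I/2$, and a guillotine partition of a $W_J\times H$ rectangle into the pieces of $J$, whose excess $e_J$ satisfies*
$$e_J+E(\mu_{I\setminus J})\le E(\mu_I)+O(\lambda^4\sigma).$$

*Proof.* **Step 1 (selecting a batch).** By Lemma 2, compute a layout of $\mu_I$ with stretches in $[0.49,1.51]$ and excess at most $E(\mu_I)+O(\sigma)$. The values of $q$ lie in $O(\lambda)$ dyadic ranges. Choose $Q$ so that the $Q$-stacks have total length $w=\Omega(W_I/\lambda)$. Let $z_i\le A_i$ be the area of piece $i$ that they use, sharing proportionally among pieces of equal size.

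In each scale, scan the pieces in order of size. Accept a piece whenever the accepted area would not exceed the running sum of the $z_i$. The deficit always lies in $[0,\hat x^2)$. At the end, cover the deficit with rejected pieces, the last one possibly fractional. Let $\mu$ be the measure of the accepted material.

In each scale, the old and new selections have the same area, and their cumulative areas differ by at most $\hat x^2$. Keep all row heights, and replace the old material by the new in increasing order of size, splitting stacks as necessary. The sum of area times change of size is at most $\hat x^2$ times the length of the scale.

At height $h$, the excess per unit area is $(1-h/x)^2/h$. Its derivative in $x$ is $O(\hat x^{-2})$. Summing over the scales, the excess changes by $O(\sigma)$. The same argument turns the unselected stacks into a layout of $\mu_I-\mu$.

We now have a batch. Let $e_\mu$ be its excess. We have shown that
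$$e_\mu+E(\mu_I-\mu)\le E(\mu_I)+O(\sigma).\tag{9}$$
By (2), $B^2\ge w/(3H)=\Omega(C_2\lambda^4)$, so Lemmas 5 and 7 apply.

**Step 2 (solving for the class means).** Compute the classes and put $\bar\mu=\sum_cM_c\delta_{\bar x_c}$. The measures $\mu$ and $\bar\mu$ match. By Lemmas 7 and 2, we can compute a layout by $Q$-stacks such that:

- its stretches lie in $[0.45,1.55]$;
- it consumes part of $\bar\mu$, leaving at most a fraction $\eta$ of each scale;
- its excess is at most $e_\mu+O(\lambda^2\sigma)$.

There is one constraint per class and one per scale. So the layout has at most $T=\lceil C_1B\lambda^2\rceil$ stacks. Its length is at least $w/2$. Put
$$L=\frac w{4T},\qquad\ell=\frac L{200},\qquad v=\frac\tau B .$$
From the stacks we can cut $T$ disjoint *segments*, each a single stack of length $L$. By (2) and the definition of $B$, we have $v\ell\le Q$ and $\ell=\Omega(B\tau/\lambda^2)$. In particular $\ell\ge C_0\tau$ when $C_2$ is large.

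**Step 3 (assigning pieces to rows).** Suppose class $c$ occurs in $k_c>0$ rows of the segments. Sort its material by size and cut it into $k_c$ consecutive *bars* of equal mass. Each bar has mass at least $0.45L$.

For each row $j$ and each bar $b$ of its class $c$, introduce a variable $y_{jb}\in[0,1]$, initially $1/k_c$. Let $\bar x_b$ be the mean size of the bar. The following equations hold:
$$\sum_by_{jb}=1\ \text{ for each row},\qquad\sum_jy_{jb}=1\ \text{ for each bar},$$
$$\sum_{j\in S}\sum_by_{jb}\,\frac{\theta_j(\bar x_b-\bar x_{c(j)})}{2v}=0\ \text{ for each segment }S.$$
Here $c(j)$ is the class of row $j$. All coefficients have absolute value at most $1$.

We round by the method of Beck and Fiala [15]. Fix variables once they are integral, and keep all row equations. Keep a bar or segment equation only while the absolute values of its coefficients on fractional variables sum to more than $4$.

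Suppose $p>0$ variables are fractional. At most $p/2$ row equations involve them, and fewer than $p/2$ other equations are kept. Passing to a vertex therefore makes another variable integral. A dropped equation ends with error at most $4$. So each row receives one bar, each bar serves at most five rows, and in each segment
$$\Big|H-\sum_j\theta_j\bar x_{b(j)}\Big|\le8v.\tag{10}$$

A bar contains at most three incomplete pieces, and each piece has mass at most $\tau$. Hence we can give the rows disjoint lists of whole pieces from their bars, each list having mass in $[4\ell,5\ell]$.

The spreads of all the bars sum to $O(\lambda)$, because bars overlap only at their endpoints. So for at least half of the segments, the spreads of the assigned bars, counted once per row, sum to at most $1/B$. Call these segments *good*.

**Step 4 (forming blocks).** Apply Lemma 9 to each good segment, with $h=H$ and the above $\ell$ and $v$. Condition (c) follows from (10), since replacing the bar means by other sizes in the bars changes the sum by at most $2v$.

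We obtain a block of height $H$ and length $\omega\in[\ell/2,2\ell]$. Its stretches lie in $[0.4,1.6]$ and it satisfies (8). Partition it by Lemma 10. Let $J$ consist of the pieces in these blocks, and place the blocks side by side. Then $w/3200\le W_J\le w/400$. The values of $U$ of the blocks sum to $O(\lambda)$, so $e_J$ exceeds their total nominal excess by at most $O(\lambda^2\tau)$.

**Step 5 (bounding the remainder).** This step is needed only for the analysis. Consider a good segment whose block takes mass $m_j$ and area $a_j$ for row $j$. Replace the segment by a stack of length $L-\omega$ with rows
$$x_j''=\frac{L\theta_j\bar x_{c(j)}-a_j}{L\theta_j-m_j},\qquad\theta_j''=\frac{L\theta_j-m_j}{L-\omega}.$$
Its height is $H$, because $\sum_ja_j=\omega H$. Since $m_j\le L/40$, each $x_j''$ lies in the enlarged interval of $c(j)$. It is thus a $Q$-stack, and by Lemma 9 its stretches lie in $[0.4,1.6]$.

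By (5) and Lemma 9, the excess of this stack plus the nominal excess of the block exceeds the excess of the segment by $O(v+Q/\ell)$. Over all good segments, the increase is
$$O(T\tau/B+T^2Q/w)=O(\lambda^4\tau).$$

Let $\nu$ be the consumption of the modified layout plus the part of $\bar\mu$ left unused in Step 2. Let $\nu'=\mu-\mu_J$. In each class, $\nu$ and $\nu'$ have lost the same mass and the same area. The mass lost is at most $k_cL/40\le M_c/2$. So $\nu$ and $\nu'$ match.

Lemma 7 transfers the modified layout to $\nu'$ with additional excess $O(\lambda^2\tau)$. In each scale, the mass of $\nu'$ left over is at most $2\eta$ times that of $\mu$. By (1) and (2), it can be laid out with excess
$$O\Big(\frac{\eta\,wQ}{H^2}\Big)=O\Big(\frac{\lambda Q^2}{\tau H^2}\Big)=O(\lambda\tau).$$
Altogether, $e_J+E(\mu-\mu_J)\le e_\mu+O(\lambda^4\sigma)$. Adding $E(\mu_I-\mu)$ and using (9) proves the lemma. ∎

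We can now state the main result.

**Theorem 12.** *For every rectangle $R$ and all areas $A_1,\dots,A_n$ summing to its area, Algorithm 1 finds in deterministic polynomial time a guillotine partition with exactly these areas. Its total perimeter is at most*
$$\mathrm{OPT}+O(\sigma\log^6N),$$
*and hence at most $\big(1+O(\alpha\log^6(2/\alpha))\big)\,\mathrm{OPT}$. Here $\mathrm{OPT}$ is the optimum over all partitions, guillotine or not.*

*Proof.* Initially $W_I\le4NH$, and each round multiplies $W_I$ by $1-\Omega(1/\lambda)$. There are therefore $O(\lambda^2)$ rounds. Summing Lemma 11 and using $E\ge0$, the blocks have total excess at most $E(\mu_{I_0})+O(\lambda^6\sigma)$. Returning from the sizes $x_i$ to $s_i$ stays within this bound.

The last rectangle has height $H$ and length $W'=O(\lambda^5H)$. If a round was performed, or if there are no large pieces, then $W'\ge H$. Otherwise $\sigma=H$. In either case, Lemma 1 with $s=2\sigma$ bounds its excess by $O(\lambda^5\sigma)$. The total excess is thus at most
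$$E_{\rm large}+E(\mu_{I_0})+O(\lambda^6\sigma),$$
and Lemma 8 gives the additive bound.

With the original value of $N$, we have $\mathrm{OPT}\ge2\sigma(N-2)$ and $N-2\ge1/\alpha$. This gives the multiplicative bound.

Each round solves polynomially many linear programs of polynomial size. It starts from a subset of the original data, so numbers do not grow from round to round. The coordinates of the output are rational and are determined by the areas on the two sides of each cut. ∎

### 2.3 Limits on the Error

We use the theorem of Leung et al. [16] that it is strongly NP-complete to decide whether given integer squares have an axis-parallel packing in a given integer square. ETH [17] asserts that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$.

**Theorem 13.** *Let $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has additive error $\sigma N^{-\delta}$, even when $R$ is a square, and none has factor $1+\alpha^{1+\delta}$. Under ETH, there is a constant $c$ such that none has additive error $\sigma/\log^cN$.*

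*Proof.* Take a packing instance with container side $K$ and square sides $b_1,\dots,b_p$, where $p\ge2$ and $K$ is polynomially bounded.

Given disjoint axis-parallel rectangles labelled $1,\dots,p$, a horizontal *chain* is a sequence of them, each entirely to the left of the next. Define vertical chains similarly, and let the *weight* of a chain be the sum of its $b_i$. If every chain has weight at most $K$, the squares have a packing with integer coordinates. Indeed, take as coordinates of square $i$ the largest weights of a horizontal and a vertical chain preceding it.

In particular, replacing $b_i$ by $2b_i$ and $K$ by $2K+1$ preserves the answer. So we may assume $\sum b_i^2<K^2$.

For integers $k\ge0$ and $M\ge1$, let $R$ be $(k+1)K\times K$. Prescribe the areas $b_i^2$, then $k$ areas $K^2$, and then $(K^2-\sum b_i^2)M^2$ areas $M^{-2}$. If the squares can be packed, there is a partition with excess zero.

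Conversely, suppose that a partition has excess less than $\varepsilon=1/(p^2K)$. A piece of area $b^2$ with sides $a\le a'$ satisfies
$$b-a=\sqrt a\,(\sqrt{a'}-\sqrt a)<\sqrt{K\varepsilon}=1/p .$$
Each of the $k$ pieces of area $K^2$ thus has width at least $K$ and height more than $K-1/p$. Neither another such piece nor one of the first $p$ pieces can lie above or below it. Hence every chain among the first $p$ pieces has actual length at most $K$, and weight less than $K+1$. Weights are integers, so the squares can be packed.

An algorithm with error below $\varepsilon$ on the positive instances therefore decides the packing problem. For $k=0$, we have $\sigma\le K$ and $N\ge M/K$, so a polynomially large $M$ gives $\sigma N^{-\delta}<\varepsilon$. For $M=1$ and $k\ge1$, we have $\alpha=1/(k+1)$, and $\mathrm{OPT}\le2(k+1)K^2$ on positive instances. A polynomially large $k$ then gives $\alpha^{1+\delta}\,\mathrm{OPT}<\varepsilon$.

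Finally, a 3-SAT instance with $m$ variables reduces to a packing instance with $p,K\le m^{O(1)}$. Take $k=0$ and $M=K2^{\lceil\sqrt m\rceil}$. For a large constant $c$ we have $\sigma/\log^cN<\varepsilon$. A polynomial-time algorithm with this error would solve 3-SAT in time $2^{O(\sqrt m)}$. ∎

## 3 Conclusion

The minimum total perimeter can be approximated in polynomial time to within $O(\sigma\log^6N)$, and under ETH this error is optimal up to a polylogarithmic factor. The same bound limits the loss from using only guillotine cuts. We have not optimized the constants or the exponent, and Algorithm 1 is mainly of theoretical interest, whereas Algorithm 2 needs only sorting and scanning. It remains open whether error $O(\sigma)$ can be achieved in polynomial time, and whether linear programming can be avoided for long containers.
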